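\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Cyl}{\mathrm{Cyl}}
\newcommand{\Paths}{\mathrm{Paths}}

\title{A short proof of determinacy for probabilistic Banach-Mazur games\\
on countable intersections of open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2013, Brihaye and Menet introduced a Banach-Mazur game on finite graphs in
which Player~0 must offer finite sets of moves of conditional probability at
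least $\alpha$. For $0<\alpha<1$ and a winning set that is a countable
intersection of open sets, they proved that Player~0 wins if this set has
probability~$1$, and that Player~1 wins otherwise. We give a short,
self-contained proof of their theorem. Both strategies come from approximating
an open set from inside by finitely many cylinders, and the computation reduces
to one inequality.
\end{abstract}

\section{Introduction}

A system may violate its specification and still be acceptable, provided that
its faulty executions are negligible. Varacca and V\"olzer~\cite{VV} call such
systems \emph{fairly correct}. One can ask that the good executions form a set
of probability~$1$, or that they form a \emph{large} set, that is, the
complement of a meagre set. The two requirements agree for $\omega$-regular
properties of finite Markov chains~\cite{VV}, but not for arbitrary properties.

Large sets are the sets for which Pl.~0 wins the Banach-Mazur game~\cite{Ox}.
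Looking for a counterpart in probability, Brihaye and Menet~\cite{BM} defined a
game $\mathcal G_\alpha$ in which Pl.~0 has to offer his opponent a finite set
of continuations of conditional probability at least $\alpha$. Their main
result concerns $0<\alpha<1$ and winning sets $W$ that are countable
intersections of open sets. Pl.~0 wins exactly when $P(W)=1$
\cite[Theorem~5.5]{BM}, and Pl.~1 wins exactly when $P(W)<1$
\cite[Theorem~5.7]{BM}, so the game is determined \cite[Corollary~5.8]{BM}.

Their proof consists of three arguments. The first builds a strategy for Pl.~0.
The second shows that a winning strategy of Pl.~0 forces $P(W)=1$, by aligning
its moves on a common sequence of lengths and making an estimate of
Borel-Cantelli type. The third and longest builds a strategy for Pl.~1 which,
for $W$ open, keeps the conditional probability of $W$ at most $P(W)$. It needs
a near-minimiser of this conditional probability, a partition adapted to each
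offer, and a chain of estimates.\footnote{We have not been able to consult the
later journal article~\cite{BHM}. Our comparisons and theorem numbers refer
to~\cite{BM}, and we claim no priority for the complements in
Section~\ref{more}.}

\medskip
\noindent\textbf{Our contributions.}
We prove the same result without the second argument, and we replace the third
by a few lines. The observation is that Pl.~1 needs no quantitative control
over the path he selects from an offer. As long as the conditional probability
of an open set is not exactly~$1$, his own next move can bring it below
$\alpha$. From there, no offer can force it up to~$1$. The existence of that
move follows from the same limit that provides the offers of Pl.~0. The whole
proof consists of Lemma~\ref{lem} and Theorem~\ref{main}. It uses only countable
additivity, and no martingale, density or determinacy theorem. In
Section~\ref{more}, which the main proof does not need, the same lemma
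characterises the arbitrary sets for which Pl.~0 wins when $0<\alpha<1$.

Several ingredients are not new. The strategy of Pl.~0 is essentially that
of~\cite{BM}, and so is the idea of letting Pl.~1 watch the conditional
probability of a single open set. Part~(b) of Lemma~\ref{lem} is a classical
weak form of L\'evy's zero-one law, or of the Lebesgue density theorem, which we
prove directly. Strategies that keep a set non-negligible in the current
cylinder also occur in Martin's measure game (see \cite[Theorem~2.5]{CFJSS}) and
in the fusion games of Sabok \cite[Lemma~4.1]{Sa}.

\section{Probabilistic Banach-Mazur games on finite graphs}

Throughout, $G$ is a finite directed graph without dead ends, $v_0$ is a vertex
of $G$, and all paths start at $v_0$. We write $\Paths(G,v_0)$ for the set of
infinite paths. For finite paths, $|\pi|$ is the number of vertices of $\pi$,
and $\sigma\succ\pi$ means that $\pi$ is a proper prefix of $\sigma$. The
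\emph{cylinder} $\Cyl(\pi)$ consists of the infinite paths with prefix $\pi$.
For a set $\Pi$ of finite paths, we put $\Cyl(\Pi)=\bigcup_{\tau\in\Pi}\Cyl(\tau)$.
The \emph{open} sets are the unions of cylinders. Each cylinder is also closed.

We fix a Borel probability measure $P$ on $\Paths(G,v_0)$ under which every
cylinder has positive probability. This covers the \emph{reasonable} measures
of~\cite{BM}, which come from positive weights on the edges. We abbreviate
\[
P(A\mid\pi)=\frac{P(A\cap\Cyl(\pi))}{P(\Cyl(\pi))}.
\]

\begin{definition}[\cite{BM}]
Let $W\subseteq\Paths(G,v_0)$ and $0<\alpha\le1$. An \emph{offer} at a finite
path $\sigma$ is a finite set $\Pi$ of paths $\tau\succ\sigma$ such that
$P(\Cyl(\Pi)\mid\sigma)\ge\alpha$. The game $\mathcal G_\alpha$ is played in
rounds, the first of which starts at the path $v_0$. In a round starting at
$\pi$,
\begin{enumerate}
\item Pl.~1 moves to a finite path $\sigma\succ\pi$;
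\item Pl.~0 makes an offer $\Pi$ at $\sigma$;
\item Pl.~1 selects a path $\tau\in\Pi$, at which the next round starts.
\end{enumerate}
The infinite path built in this way is the \emph{play}. It is won by Pl.~0 if it
lies in $W$, and by Pl.~1 otherwise. A strategy of Pl.~0 in $\mathcal G_\alpha$
is called an \emph{$\alpha$-strategy}.
\end{definition}

This is the game $(G,v_0,\phi_\alpha,\phi_{\mathrm{ball}},W)$ of~\cite{BM}, with
each move named by the path it produces rather than by the piece it appends. For
$\alpha>1$ there would be no offers. Strategies may depend on the whole history,
but those built in Theorem~\ref{main} depend only on the current path and, for a
selection, on the current offer.

\section{Winning strategies and sets of probability 1}

The following lemma supplies the moves of both players.

\begin{lemma}\label{lem}
Let $U$ be an open set, $\pi$ a finite path and $0<\alpha\le1$.
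\begin{enumerate}
\item[(a)] If $P(U\mid\pi)>\alpha$, there is an offer $\Pi$ at $\pi$ with
$\Cyl(\Pi)\subseteq U$.
\item[(b)] If $P(U\mid\pi)<1$, there is a finite path $\sigma\succ\pi$ with
$P(U\mid\sigma)<\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=P(U\mid\pi)$. For $n>|\pi|$, let $\Pi_n$ be the finite set of paths
$\sigma\succ\pi$ of length $n$ with $\Cyl(\sigma)\subseteq U$, and put
$u_n=P(\Cyl(\Pi_n)\mid\pi)$. As $U$ is open, the sets $\Cyl(\Pi_n)$ increase to
$U\cap\Cyl(\pi)$, so $u_n\to u$. This gives~(a), with $\Pi=\Pi_n$ for $n$ large.

For~(b), suppose that $P(U\mid\sigma)\ge\alpha$ for all $\sigma\succ\pi$. Split
$\Cyl(\pi)$ into the cylinders of the extensions of length $n$. The conditional
probability of $U$ is $1$ for those in $\Pi_n$ and at least $\alpha$ for the
others, so
\[
u\ \ge\ u_n+\alpha\,(1-u_n).
\]
Letting $n\to\infty$ gives $\alpha(1-u)\le0$, that is, $u=1$.
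\end{proof}

\begin{theorem}[Brihaye and Menet]\label{main}
Let $W$ be a countable intersection of open sets.
\begin{enumerate}
\item If $P(W)=1$, then Pl.~0 has a winning strategy in $\mathcal G_\alpha$ for
every $0<\alpha<1$.
\item If $P(W)<1$, then Pl.~1 has a winning strategy in $\mathcal G_\alpha$ for
every $0<\alpha\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $W=\bigcap_n W_n$ with $W_1\supseteq W_2\supseteq\cdots$ open.

1. At every finite path $\sigma$ we have $P(W_{|\sigma|}\mid\sigma)=1>\alpha$.
By Lemma~\ref{lem}(a), Pl.~0 can make an offer $\Pi$ with
$\Cyl(\Pi)\subseteq W_{|\sigma|}$. If he always does so, the play lies in
infinitely many $W_n$, hence in $W$.

2. Choose $n$ such that $U=W_n$ has $P(U)<1$. Pl.~1 ensures that every round
starts at a path $\pi$ with $P(U\mid\pi)<1$, as the first one does. From such a
path he moves, by Lemma~\ref{lem}(b), to a path $\sigma$ with
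$P(U\mid\sigma)<\alpha$. For any offer $\Pi$ at $\sigma$ we then have
$P(\Cyl(\Pi)\mid\sigma)>P(U\mid\sigma)$, so $\Cyl(\Pi)\setminus U$ has positive
probability. Hence some $\tau\in\Pi$ has $P(U\mid\tau)<1$, and Pl.~1 selects it.
The play thus has arbitrarily long prefixes whose cylinders are not contained in
$U$. As $U$ is open, the play lies outside $U$, hence outside $W$.
\end{proof}

The statements of \cite[Theorems~5.5 and~5.7, Corollary~5.8]{BM} follow at once.

\begin{corollary}\label{cor}
Let $W$ be a countable intersection of open sets. Then $\mathcal G_\alpha$ is
determined for every $0<\alpha<1$. Moreover, assertions 1--3 below are
equivalent, and so are assertions 4--6.
\begin{enumerate}
\item $P(W)=1$.
\item Pl.~0 has a winning strategy in $\mathcal G_\alpha$ for some $0<\alpha\le1$.
\item Pl.~0 has a winning strategy in $\mathcal G_\alpha$ for every $0<\alpha<1$.
\item $P(W)<1$.
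\item Pl.~1 has a winning strategy in $\mathcal G_\alpha$ for some $0<\alpha<1$.
\item Pl.~1 has a winning strategy in $\mathcal G_\alpha$ for every $0<\alpha<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{main} gives determinacy, $1\Rightarrow3$ and $4\Rightarrow6$. The
two players cannot both have a winning strategy in the same game, so it also
gives $2\Rightarrow1$ and $5\Rightarrow4$. The implications $3\Rightarrow2$ and
$6\Rightarrow5$ are trivial.
\end{proof}

\begin{remark}
In \cite[Theorem~5.7]{BM}, assertion~5 is written with ``$\alpha>0$'', and the
bound $\alpha<1$ has to be understood. Indeed, if $\alpha=1$ and $\Pi$ is an
offer at $\sigma$, then $\Cyl(\sigma)\setminus\Cyl(\Pi)$ is open and null, hence
empty. Pl.~1 can therefore make the play equal to any infinite path he likes.
For fair coin tossing, he then wins against the complement of a single path,
which is an open set of probability~$1$.
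\end{remark}

\section{More on $\alpha$-strategies}\label{more}

The Borel-Cantelli argument that we have bypassed proves, for an arbitrary set
$W$, that a winning $\alpha$-strategy forces $P(W)=1$ \cite[Theorem~5.4]{BM}.
Nothing is lost by omitting it. Lemma~\ref{lem}, combined with the usual analysis
of a Banach-Mazur strategy~\cite{Ox}, gives a more precise statement.

\begin{proposition}\label{arb}
Let $W\subseteq\Paths(G,v_0)$ be arbitrary. If Pl.~0 has a winning
$\alpha$-strategy for some $0<\alpha\le1$, then $W$ contains a countable
intersection of open sets of probability~$1$. Conversely, if $W$ contains such a
set, then Pl.~0 has a winning $\alpha$-strategy for every $0<\alpha<1$.
\end{proposition}

\begin{proof}
The converse follows from Theorem~\ref{main}. Let $f$ be a winning
$\alpha$-strategy. By a \emph{history} we mean a finite, possibly empty,
sequence $h$ of complete rounds played according to $f$, and we write $\pi_h$
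for the path it reaches. There are countably many histories. Let $O_h$ be the
union of the cylinders $\Cyl(\pi_{h'})$ over the histories $h'$ that extend $h$
by one round.

For each $\sigma\succ\pi_h$, the set $O_h$ contains $\Cyl(\Pi)$, where $\Pi$ is
the answer of $f$ to the move $\sigma$ after $h$. So $P(O_h\mid\sigma)\ge\alpha$,
and Lemma~\ref{lem}(b) yields $P(O_h\mid\pi_h)=1$. The open set
$U_h=O_h\cup\Cyl(\pi_h)^c$ therefore has probability~$1$.

Let $\rho\in\bigcap_h U_h$. Every history that reaches a prefix of $\rho$
extends by one round to another such history. Starting from the empty history,
we obtain $\rho$ as a play consistent with $f$. Hence $\bigcap_h U_h\subseteq W$.
\end{proof}

For $0<\alpha<1$, Pl.~0 thus wins exactly when $W^c$ is covered by countably
many closed null sets. This $\sigma$-ideal is studied in~\cite{BS}, and a
different game for it is given in~\cite{Sa}. For coin tossing, it is well known
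to be strictly smaller than the family of meagre null sets. So a large set of
probability~$1$ need not admit a winning $\alpha$-strategy, which answers the
question in \cite[Remark~5.6]{BM}. The strategy of Theorem~\ref{main} shows this
directly.

\begin{example}[\textbf{Large set of probability 1 for which Pl.~1 wins}]
Take the complete graph on $\{0,1\}$, with loops, with $v_0=0$ and with the fair
coin measure. Cut the positions after the initial vertex into consecutive blocks
of lengths $2,3,4,\dots$ Let $U$ be the set of paths in which some block
consists of $0$'s only. Let $A$ be the set of paths in which only finitely many
blocks consist of $1$'s only. The set $U$ is open and dense, and
$P(U)\le\sum_{k\ge2}2^{-k}=1/2$. Also $P(A^c)\le\sum_{k\ge m}2^{-k}$ for every
$m\ge2$, so $P(A)=1$. Hence $W=U\cup A$ is large and has probability~$1$.

Let $0<\alpha\le1$, and suppose that a round starts at $\pi$ with
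$P(U\mid\pi)<1$. Then no completed block of $\pi$ consists of $0$'s only. Pl.~1
begins his move by appending $1$'s up to the end of a block that $\pi$ has not
entered. The path $\pi'$ so obtained ends at the end of a block and has no block
of $0$'s only, so $P(U\mid\pi')\le1/2$. He continues his move from $\pi'$, and
then selects from the offer, as in part~2 of the proof of Theorem~\ref{main}.
The play avoids $U$ and has infinitely many blocks of $1$'s only, so it lies
outside $W$.
\end{example}

\end{document}
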